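# A proximal gradient level method of optimal complexity for minimization problems involving demicontractive mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a sum $f+g$ of convex functions over the fixed point set of a demicontractive mapping $T$ in a Hilbert space. We assume that a solution exists, that $f$ is bounded on bounded sets, and that $I-T$ is demiclosed at zero. The function $f$ need not be differentiable, and no unconstrained minimizer of $f+g$ need be fixed by $T$. We propose a proximal gradient method whose weak cluster points are solutions. It converges strongly if some unconstrained minimizer is fixed by $T$, and otherwise under a condition on its tolerances. Given bounds on the distance to the solutions and on the optimal value, and if $f$ has $\nu$-Hölder subgradients, it finds a point with objective excess at most $\varepsilon$ and fixed point residual at most $\delta$ using
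$$O\big(\delta^{-2}+\delta^{-4\nu/(1+3\nu)}\varepsilon^{-2/(1+3\nu)}\big)$$
evaluations of $f$, a subgradient of $f$, and $T$. Operations involving only $g$ are not counted. In infinite dimensions, no deterministic method has a better order. We apply the method to constrained signal recovery.

**Mathematics Subject Classification:** 47H10; 65K05; 90C25; 90C60

**Keywords:** Proximal gradient method; Level method; Demicontractive mapping; Strong convergence; Oracle complexity

## 1 Introduction

Many models in signal and image processing combine an objective with prior information. The objective measures data fit and sparsity, as in the LASSO [1]. The prior information often describes a convex set that is hard to project onto but is the fixed point set of a simple mapping. One then wants a single point that has a good objective value and is nearly fixed by that mapping.

The standard tool for the objective alone is the proximal gradient method. Inertia gives it the rate $O(n^{-2})$ [2, 3], and accelerated level methods adapt to unknown Hölder smoothness [4, 5]. László [6] and Shehu [7] recently combined acceleration with strong convergence by Tikhonov regularization.

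Let $\mathcal H$ be a real Hilbert space. The first problem of interest is
$$\min_{x\in\mathcal H}F(x):=f(x)+g(x),\tag{1.1}$$
where $f:\mathcal H\to\mathbb R$ and $g:\mathcal H\to(-\infty,+\infty]$ are proper, lower semicontinuous (l.s.c.), and convex. The second is
$$\text{find }x\in Fix(T):=\{x\in\mathcal H:Tx=x\},\tag{1.2}$$
where $T$ is demicontractive and $I-T$ is demiclosed at zero.

Mouktonglang, Chaiwino, and Suparatulatorn [8, Theorem 3.2] proved weak convergence of a double inertial proximal gradient method to a common solution of (1.1) and (1.2). Their theorem gives no rate. It assumes that $\nabla f$ is Lipschitz continuous and that
$$\Psi:=\arg\min F\cap Fix(T)\neq\emptyset.$$
Viscosity methods give strong convergence for related common solution problems [9, 10].

The assumption $\Psi\ne\emptyset$ says that the constraint does not change the optimal value. Without it, the natural problem is
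$$\min_{x\in Fix(T)}F(x).\tag{1.3}$$
Its solution set equals $\Psi$ whenever $\Psi\neq\emptyset$. Outer approximation [11] and hybrid steepest descent [12] solve problems of this kind under strengthened convexity assumptions. For quasi-nonexpansive constraints, Iiduka [13] obtained a subsequence converging weakly to a solution, and strong convergence under further assumptions. Accelerated level methods also handle constraints given by convex functions [14]. However, the residual $\|x-Tx\|$ need not be convex, so an average of nearly fixed points need not be nearly fixed.

In this paper we construct a different method from that of [8], which also uses function values. It has the following properties.

1. Under the assumptions of [8] on $f$, $g$, and $T$, it converges strongly to the point of $\Psi$ nearest to the starting point. This remains true if $f$ is merely bounded on bounded sets.
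2. If $\Psi=\emptyset$ but (1.3) is solvable, its iterates eventually meet prescribed tolerances for both the objective and the residual, and its weak cluster points solve (1.3). Convergence is strong if the residual tolerances are small enough, in a sense that depends on the problem.
3. Given bounds on the distance to the solutions and on the optimal value, its total number of calls to $f$ and $T$ has the optimal order for every Hölder exponent $\nu\in[0,1]$, whether or not $\Psi$ is empty. Optimality is among deterministic methods in infinite dimensions. The method does not use $\nu$ or the Hölder constant.

For Lipschitz gradients the order is $\delta^{-2}+\delta^{-1}\varepsilon^{-1/2}$. For $\nu=0$ it is $\delta^{-2}+\varepsilon^{-2}$, which is familiar from Polyak's switching subgradient scheme [15]. To our knowledge, the matching bounds for $\nu>0$ are new.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_D$ for the projection onto a nonempty closed convex set $D$, and $\mathbb B(x,r)$ for a closed ball. Fix $s_0\in\mathcal H$ and put
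$$C(a,b)=\{p:\|b-p\|\le\|a-p\|\},\qquad Q(z)=\{p:\langle p-z,s_0-z\rangle\le0\}.$$
Each of these sets is a closed half-space or all of $\mathcal H$, and $Q(s_0)=\mathcal H$. The triangle inequality, expansion of a square, and the characterization of projections give, respectively,
$$\|a-b\|\le2\|a-p\|\quad\text{for }p\in C(a,b),\tag{2.1}$$
$$\|p-z\|^2\le\|p-s_0\|^2-\|z-s_0\|^2\quad\text{for }p\in Q(z),\tag{2.2}$$
$$D\subset Q(P_Ds_0).\tag{2.3}$$

**Definition 2.1** Let $\mu\in[0,1)$. A mapping $T:\mathcal H\to\mathcal H$ with $Fix(T)\ne\emptyset$ is *$\mu$-demicontractive* if
$$\|Tx-p\|^2\le\|x-p\|^2+\mu\|x-Tx\|^2$$
for all $x\in\mathcal H$ and $p\in Fix(T)$. Equivalently,
$$(1-\mu)\|x-Tx\|^2\le2\langle x-Tx,x-p\rangle.\tag{2.4}$$

**Definition 2.2** The mapping $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in Fix(T)$.

**Lemma 2.3** *If $T$ is $\mu$-demicontractive and $0<\eta\le1-\mu$, then*
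$$Fix(T)=\bigcap_{x\in\mathcal H}C\big(x,(1-\eta)x+\eta Tx\big).$$
*In particular, $Fix(T)$ is closed and convex.*

*Proof* For $p\in Fix(T)$, (2.4) gives
$$\|(1-\eta)x+\eta Tx-p\|^2\le\|x-p\|^2-\eta(1-\mu-\eta)\|x-Tx\|^2.$$
Conversely, if $p$ lies in the intersection, take $x=p$. ∎

The next lemma supplies the step size rule.

**Lemma 2.4** *Let $h$ be proper, l.s.c., and convex. Let $z\in\mathcal H$, $\ell\in\mathbb R$, and $\gamma,r>0$. Finitely many evaluations of $h$ and of its proximity operators yield one of the following outcomes:*

*(a) the conclusion that $h>\ell$ on $\mathbb B(z,r)$;*

*(b) a point $y$ with $h(y)\le\ell+\gamma/2$ and $\{p:h(p)\le\ell\}\subset C(z,y)$.*

*Proof* If $h(z)\le\ell+\gamma/2$, take $y=z$. Otherwise put $y(\tau)=\operatorname{prox}_{\tau h}(z)$ for $\tau>0$. Since $(z-y(\tau))/\tau\in\partial h(y(\tau))$, every $p$ with $h(p)\le\ell$ satisfies
$$\|y(\tau)-p\|^2\le\|z-p\|^2-\|z-y(\tau)\|^2+2\tau\big(\ell-h(y(\tau))\big).\tag{2.5}$$
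Call $\tau$ *small* if $h(y(\tau))>\ell+\gamma/2$, and *large* if $2\tau(\ell-h(y(\tau)))>\|z-y(\tau)\|^2$. If $\tau$ is neither, then $y(\tau)$ satisfies (b).

Start with $\tau_0=r^2/\gamma$. If it is small, (2.5) gives (a). If it is large, bisect $[0,\tau_0]$. A small midpoint replaces the left endpoint, and a large midpoint replaces the right endpoint.

Suppose that the bisection never stops. For $0<\tau<\tau'$ we have
$$y(\tau')=\operatorname{prox}_{\tau h}\big(\tfrac{\tau}{\tau'}z+(1-\tfrac\tau{\tau'})y(\tau')\big),$$
so nonexpansiveness gives
$$\|y(\tau)-y(\tau')\|\le(1-\tau/\tau')\|z-y(\tau')\|.\tag{2.6}$$
Thus $y(\cdot)$ is bounded on $(0,\tau_0]$, and $h(y(\cdot))$ is bounded below there. The endpoints $\tau<\tau'$ have a common limit. If this limit is positive, then eventually
$$\frac\gamma2<h(y(\tau))-h(y(\tau'))\le\frac{\|z-y(\tau)\|}{\tau}\,\|y(\tau)-y(\tau')\|,$$
and the right side tends to zero, which is impossible. If the limit is zero, largeness of $\tau'$ gives $y(\tau')\to z$ and $h(y(\tau'))<\ell$. Hence $h(z)\le\ell$, again a contradiction. ∎

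If $h$ is $G$-Lipschitz, then (2.6) shows that $h(y(\cdot))$ is $G^2$-Lipschitz on $[0,\tau_0]$, where $y(0)=z$. Every bisection interval is then longer than $\gamma/(2G^2)$, so $O(\log(2+Gr/\gamma))$ evaluations suffice.

## 3 Main results

We work under the following conditions.

*Condition 1.* $f:\mathcal H\to\mathbb R$ and $g:\mathcal H\to(-\infty,+\infty]$ are proper, l.s.c., and convex.

*Condition 2.* $f$ is bounded on bounded sets. Equivalently, $\partial f$ is bounded on bounded sets [16].

*Condition 3.* $T$ is $\mu$-demicontractive, and $I-T$ is demiclosed at zero.

*Condition 4.* Problem (1.3) has a finite optimal value $F^*$ and a nonempty solution set $\Omega$.

These follow from the corresponding conditions of [8], and Condition 2 is automatic in finite dimensions. The set $\Omega$ is closed and convex, and we put $s^*=P_\Omega s_0$. Fix a selection $f'(w)\in\partial f(w)$ and define
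$$F_w(x)=f(w)+\langle f'(w),x-w\rangle+g(x)\le F(x).$$

The algorithm calls the following procedure, which uses parameters $R,\delta,\eta$ and updates a stored point $z$.

---

**Procedure** Search$(\ell,\gamma)$

To *cut with $(a,b)$* means to replace $z$ by the projection of $s_0$ onto $C(a,b)\cap Q(z)\cap Q(z_0)$. If this set is empty, or the projection lies outside $\mathbb B(s_0,R)$, then $z$ is left unchanged and the search stops with *failure*.

*Step 1.* Begin a *round* by setting $z_0=x_0=z$ and $k=1$.

*Step 2.* Put $\theta_k=2/(k+1)$ and
$$w_k=(1-\theta_k)x_{k-1}+\theta_kz_{k-1}.$$
Apply Lemma 2.4 to $h=F_{w_k}$ at $z_{k-1}$, with $r=2R$. In case (a), stop with *failure*. In case (b), call the resulting point $y_k$. Cut with $(z_{k-1},y_k)$, denote the new $z$ by $z_k$, and put
$$x_k=(1-\theta_k)x_{k-1}+\theta_ky_k.$$
If $F(x_k)>\ell+\gamma$, increase $k$ by one and repeat Step 2.

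*Step 3.* If $\|x_k-Tx_k\|\le\delta$ and $\|x_k-z_0\|\le\delta$, stop with *success* and return $x_k$. Otherwise cut with $(x_k,(1-\eta)x_k+\eta Tx_k)$ and go to Step 1.

---

**Algorithm 1** Proximal Gradient Level Algorithm

*Initialization:* Choose $s_0\in\mathcal H$, $\eta\in(0,1-\mu]$, and positive sequences $\{\varepsilon_n\}$, $\{\delta_n\}$, $\{R_n\}$, $\{B_n\}$. Put
$$K_n=\max\{2,\lceil R_n^2/(\eta\delta_n)^2\rceil\},$$
and let $m_n$ be the least positive integer with $K_n^{m_n}\varepsilon_n\ge4B_n$.

*Iterative Steps:* Stage $n\ge1$ computes $s_n$, using $R=R_n$ and $\delta=\delta_n$.

*Step A.* Set $\gamma=K_n^{m_n}\varepsilon_n/4$, $\underline\ell=-\gamma$, and $\hat x=s_0$.

*Step B.* Perform the following *sweep* $m_n$ times. Replace $\gamma$ by $\gamma/K_n$ and set $z=s_0$. For $j=2K_n,2K_n-1,\dots,1$, run Search$(\underline\ell+j\gamma,\gamma)$, without resetting $z$ between searches.

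- After a success, replace $\hat x$ by the returned point.
- After a failure, replace $\underline\ell$ by $\underline\ell+j\gamma$ and end the sweep.

*Step C.* Now $\gamma=\varepsilon_n/4$. Set $z=s_0$ and run Search$(\underline\ell+3\gamma,\gamma)$. If it succeeds, replace $\hat x$ by the returned point. Put $s_n=\hat x$.

---

*Remark 3.1* Either $y_k=z_{k-1}$, or $y_k$ is the proximal gradient step $\operatorname{prox}_{\tau g}(z_{k-1}-\tau f'(w_k))$ for some $\tau>0$. Each cut is a projection onto at most three half-spaces.

Level methods go back to [17]. Step 2 and the estimate in Claim 1 below adapt the accelerated level methods of [4, 5]. The cuts follow Haugazeau's method (see [16]) and the CQ method [18]. Level methods converging to the nearest minimizer appear in [19].

We add two devices. The half-space $Q(z_0)$ keeps the average $x_k$ near $z$, so a cut generated by $T$ at $x_k$ makes progress. The descending sweep lets $2K_n$ levels share a single budget $R_n^2$ for this progress.

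**Theorem 3.2** *Let Conditions 1–4 hold, and let $\{s_n\}$ be generated by Algorithm 1. Assume that*

(C1) *$\varepsilon_n\to0$ and $\delta_n\to0$;*

(C2) *for some $n_0$, we have $R_n\ge\|s^*-s_0\|$ and $B_n\ge|F^*|$ for all $n\ge n_0$.*

*Then every stage terminates, and the following statements hold.*

(i) *For $n\ge n_0$,*
$$F(s_n)\le F^*+\varepsilon_n,\qquad\|s_n-Ts_n\|\le\delta_n,\qquad\|s_n-s_0\|\le R_n+\delta_n.$$
*Every weak sequential cluster point of $\{s_n\}$ belongs to $\Omega$.*

(ii) *If $\Psi\neq\emptyset$, then $s_n\to P_\Psi s_0$. More generally, $s_n\to s^*$ provided that*

(C3) *for all large $n$, $F(x)\ge F^*-\varepsilon_n/4$ whenever $\|x-s_0\|\le R_n+\delta_n$ and $\|x-Tx\|\le\delta_n$.*

(iii) *Suppose that, for some $\nu\in[0,1]$ and $M>0$,*
$$\|f'(x)-f'(y)\|\le M\|x-y\|^\nu\tag{3.1}$$
*on $\mathbb B(s_0,2R_n)$, and put $\kappa=2/(1+3\nu)$. Then stage $n$ evaluates $T$ at most $39K_n(m_n+1)$ times. It executes Step 2 at most*
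$$39K_n\left[m_n+1+5\left(\frac{128M(\eta\delta_n)^{1+\nu}}{\varepsilon_n}\right)^{\kappa}\right]\tag{3.2}$$
*times, each time using one subgradient and at most two values of $f$.*

Condition (C2) holds for any sequences $R_n,B_n\to\infty$. Thus convergence requires no prior bound on $s^*$ or $F^*$.

*Proof* Fix a stage and drop the index $n$ from its parameters. By Condition 2, (3.1) always holds with $\nu=0$ and some $M$. We regard Step C as one more sweep, with a single level.

By (2.2), $\|z-s_0\|^2$ is nondecreasing during a sweep, and it never exceeds $R^2$. For a given round, let $\sigma^2$ denote its increase during that round. Then
$$\sum_{\text{rounds of a sweep}}\sigma^2\le R^2\le K(\eta\delta)^2.\tag{3.3}$$

*Claim 1.* A round executes Step 2 at most $1+(32M\sigma^{1+\nu}/\gamma)^\kappa$ times.

For each completed execution put $d_i=\|z_i-z_{i-1}\|$. Since $z_i\in C(z_{i-1},y_i)\cap Q(z_{i-1})\cap Q(z_0)$, (2.1) and (2.2) give
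$$\|y_i-z_i\|\le d_i,\qquad\|y_i-z_{i-1}\|\le2d_i,\qquad\sum_id_i^2\le\sigma^2,\qquad\|z_i-z_0\|\le\sigma.\tag{3.4}$$
In particular, $y_i$, $x_i$, and $w_i$ lie in $\mathbb B(s_0,2R)$. By convexity, (3.1), and $x_i-w_i=\theta_i(y_i-z_{i-1})$,
$$F(x_i)-F_{w_i}(x_i)\le\langle f'(x_i)-f'(w_i),x_i-w_i\rangle\le M(2\theta_id_i)^{1+\nu}.$$
Put $E_i=F(x_i)-\ell-\gamma/2$. The function $F_{w_i}$ is convex, lies below $F$, and satisfies $F_{w_i}(y_i)\le\ell+\gamma/2$. Therefore
$$E_i\le(1-\theta_i)E_{i-1}+M(2\theta_id_i)^{1+\nu},$$
where the first term is absent for $i=1$. Multiply by $i(i+1)$, sum, and apply Hölder's inequality:
$$k(k+1)E_k\le16M\sum_{i=1}^ki^{1-\nu}d_i^{1+\nu}\le16Mk^{3(1-\nu)/2}\sigma^{1+\nu}.$$
Execution $k+1$ begins only if $E_k>\gamma/2$. In that case $k^{(1+3\nu)/2}<32M\sigma^{1+\nu}/\gamma$, which proves the claim.

*Claim 2.* A sweep has at most $39K$ rounds.

At most $2K$ rounds end in success, and at most one ends in failure. Consider any other round, and let $z^+$ be the result of its cut in Step 3.

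The point $x_k$ is a convex combination of $y_1,\dots,y_k$, so (3.4) gives $\|x_k-z_0\|\le2\sigma$. Since $z^+\in Q(z_0)$, we also have $\|z^+-z_0\|\le\sigma$. Hence, by (2.1),
$$\eta\|x_k-Tx_k\|\le2\|x_k-z^+\|\le6\sigma.$$
One of the two tests in Step 3 was violated, so $\sigma>\min\{\eta\delta/6,\delta/2\}=\eta\delta/6$. By (3.3), there are at most $36K$ such rounds.

*Claim 3.* Every stage terminates, and (iii) holds.

Termination follows from Claims 1 and 2 and Lemma 2.4. There are $m+1$ sweeps, and each round evaluates $T$ at most once. This gives the first count in (iii).

Since $(1+\nu)\kappa/2\le1$, the function $t\mapsto t^{(1+\nu)\kappa/2}$ is concave. Pad the values $\sigma^2$ of a sweep with zeros to obtain $39K$ terms. Jensen's inequality and (3.3) give
$$\sum\sigma^{(1+\nu)\kappa}\le39K(\eta\delta)^{(1+\nu)\kappa}.$$
By Claim 1, the sweep executes Step 2 at most
$$39K\big[1+(32M(\eta\delta)^{1+\nu}/\gamma)^\kappa\big]$$
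times. The values of $\gamma$ are $K^i\varepsilon/4$ for $0\le i<m$, with $\varepsilon/4$ used once more in Step C. Since $K\ge2$ and $\kappa\ge1/2$, we have $1+\sum_{i\ge0}K^{-i\kappa}<5$. This proves (3.2).

From now on let $n\ge n_0$.

*Claim 4.* Every search at a level $\ell\ge F^*$ succeeds, and its output $x$ satisfies $\|x-s_0\|\le\|s^*-s_0\|+\delta$.

All earlier levels in the same sweep are also at least $F^*$. We show that $s^*\in Q(z)$ throughout these searches. This holds initially because $Q(s_0)=\mathcal H$.

We have $F_{w_k}(s^*)\le F^*$ and $\|s^*-z_{k-1}\|\le2R$. Thus outcome (a) of Lemma 2.4 cannot occur, and $s^*\in C(z_{k-1},y_k)$. By Lemma 2.3, $s^*$ also lies in the half-space generated in Step 3.

Inductively, the set onto which a cut projects contains $s^*$. The new point therefore satisfies $\|z-s_0\|\le\|s^*-s_0\|\le R$, and $s^*\in Q(z)$ by (2.3). No cut fails, so the search succeeds. The test $\|x-z_0\|\le\delta$ gives the stated bound.

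*Claim 5.* After each sweep in Step B, $\hat x$ is the output of a successful search, and
$$\underline\ell\le F^*,\qquad F(\hat x)\le\underline\ell+2\gamma.\tag{3.5}$$

Initially $\underline\ell\le-B\le F^*$. By Claim 4, any level at which a search fails is below $F^*$. This proves the first inequality.

The first level of the first sweep is $K^m\varepsilon/4\ge B\ge F^*$, so that search succeeds. For the second inequality, there are three cases.

- No search of the sweep fails. Then the last output has value at most $(\underline\ell+\gamma)+\gamma$.
- A search other than the first fails. Its level becomes $\underline\ell$, and the preceding search succeeded at level $\underline\ell+\gamma$. The same bound follows.
- The first search fails. Then this is not the first sweep, and $\underline\ell$ increases by $2K\gamma$, which is twice the previous value of $\gamma$. By (3.5) for the previous sweep, $F(\hat x)$ is at most the new $\underline\ell$.

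*Claim 6.* Statements (i) and (ii) hold.

Whether or not the search in Step C succeeds, (3.5) gives
$$F(s_n)\le\underline\ell+4\gamma\le F^*+\varepsilon_n.$$
The other two inequalities in (i) hold for every output of a successful search. If $s_{n_j}\rightharpoonup\bar s$, then (C1) and demiclosedness give $\bar s\in Fix(T)$. Weak lower semicontinuity gives $F(\bar s)\le F^*$. Hence $\bar s\in\Omega$.

Now assume (C3), and apply it to the point $\hat x$ available after Step B. For large $n$, (3.5) yields
$$\underline\ell+3\gamma\ge F(\hat x)+\varepsilon_n/4\ge F^*.$$
By Claim 4, the search in Step C succeeds and
$$\|s_n-s_0\|\le\|s^*-s_0\|+\delta_n.$$
Thus $\{s_n\}$ is bounded. Each of its weak cluster points lies in $\Omega$ and is no farther from $s_0$ than $s^*$, so it equals $s^*$. Consequently $s_n\rightharpoonup s^*$ and $\|s_n-s_0\|\to\|s^*-s_0\|$, which imply $s_n\to s^*$.

Finally, if $\Psi\neq\emptyset$, then $\Omega=\Psi$ and $F\ge F^*$ on $\mathcal H$. So (C3) holds automatically. ∎

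*Remark 3.3* For every problem satisfying Conditions 1–4 and any given $R_n,\varepsilon_n$, the inequality in (C3) holds once $\delta_n$ is small enough. Otherwise there would be a bounded sequence $\{v_j\}$ with $v_j-Tv_j\to0$ and $F(v_j)<F^*-\varepsilon_n/4$. A weak cluster point would then contradict the definition of $F^*$.

The required size of $\delta_n$ depends on the problem. For example, suppose that $\{R_n\}$ is bounded and $F$ is Lipschitz on bounded sets. Suppose also that $\operatorname{dist}(x,Fix(T))=O(\|x-Tx\|^a)$ on bounded sets, for some $a>0$. Comparing $F(x)$ with $F(P_{Fix(T)}x)\ge F^*$ shows that $\delta_n^a=o(\varepsilon_n)$ suffices.

We next turn to optimality. Let $\mathcal H$ be infinite dimensional, let $s_0=0$, and fix $\nu\in[0,1]$, $\mu\in[0,1)$, and $M,R,B>0$. Let $\mathcal P$ be the class of problems satisfying Conditions 1–4 and (3.1) on $\mathcal H$, with $\|s^*\|\le R$ and $|F^*|\le B$.

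An *$(\varepsilon,\delta)$-method* is a deterministic procedure that knows $g$ and these constants. It may make *$f$-calls*, which return $(f(x),f'(x))$, and *$T$-calls*, which return $Tx$, at arbitrary points. On every problem in $\mathcal P$, it must stop after a uniformly bounded number of calls and output $x$ with
$$F(x)\le F^*+\varepsilon,\qquad\|x-Tx\|\le\delta.\tag{3.6}$$

The following proof uses resisting oracles [20]. Part (i) uses a shift operator, as is usual in fixed point lower bounds (compare [21]). Part (ii) uses a locally smoothed maximum of affine functions, as in [22].

**Theorem 3.4** *Put $d=(1-\mu)\delta$. Every $(\varepsilon,\delta)$-method satisfies the following lower bounds, even on the problems in $\mathcal P$ with $\Psi\neq\emptyset$.*

(i) *On some problem it makes more than $R^2/(3d^2)-2$ $T$-calls. Here $T$ can be taken affine, and also nonexpansive if $\mu=0$.*

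(ii) *On some problem with $g=0$ and continuous $T$, it makes at least*
$$\left\lfloor\frac{R^2}{9d^2}\right\rfloor\left\lfloor\left(\frac{Md^{1+\nu}}{256\,\varepsilon}\right)^{\kappa}\right\rfloor$$
*$f$-calls, however many $T$-calls it is allowed.*

*Proof* (i) Write $\mathcal H=X\oplus Y$ with $X$ and $Y$ infinite dimensional. Let $f=0$, and let $g$ be the indicator function of $X$. Suppose that $n$ $T$-calls always suffice on the problems described in (i). By repeating queries if necessary, we may regard the output as query $n+1$. Denote the queries by $(a_i,b_i)$.

Put $\rho^2=(n+1)/(n+2)$ and $\beta=\sqrt{1-\rho^2}$. We construct an orthonormal sequence $\{e_j\}\subset X$ and a linear map $U:X\to Y$ with $\|U\|\le1$. With these, set
$$x^*=R\beta\sum_{j\ge1}\rho^{j-1}e_j,\qquad Sa=\sum_{j\ge1}\langle a,e_j\rangle e_{j+1},$$
$$V(a,b)=\big(x^*+\rho S(a-x^*),\ \beta U(a-x^*)\big),\qquad T=I+\frac{V-I}{1-\mu}.$$
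The map $V$ is affine and nonexpansive. Its only fixed point is $(x^*,0)$, which has norm $R$. Hence $T$ satisfies (2.4). Also $I-T$ is weakly continuous, so it is demiclosed. The problem therefore lies in $\mathcal P$, with $\Psi=\{(x^*,0)\}$.

Choose $e_1$ in advance. At query $i$, choose $e_{i+1}$ orthogonal to $e_1,\dots,e_i$ and $a_1,\dots,a_i$. After the last query, choose the remaining vectors orthogonal to all the $a_i$. Then $a_i\perp e_j$ for $j>i$. The first component of $V(a_i,b_i)$ is therefore
$$R\beta e_1+\rho\sum_{j\le i}\langle a_i,e_j\rangle e_{j+1},$$
which is known at query $i$.

The Gram matrix of $a_1-x^*,\dots,a_i-x^*$ is also known at that time, because it depends on $x^*$ only through $\|x^*\|=R$ and $\langle a_1,x^*\rangle,\dots,\langle a_i,x^*\rangle$. Choose $u_i\in Y$ so that $u_1,\dots,u_i$ have this Gram matrix, and use $\beta u_i$ as the second component. At the end, define $U(a_i-x^*)=u_i$. This is an isometry on the span of these vectors, and we extend it by zero on the orthogonal complement. All answers agree with the resulting $T$.

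By (3.6), $b_{n+1}=0$, and hence
$$d^2\ge\beta^2\|a_{n+1}-x^*\|^2\ge\beta^2R^2\rho^{2(n+1)}>\frac{R^2}{3(n+2)}.$$
This proves (i).

(ii) Denote the two integer factors by $N$ and $k$, and assume that both are positive. Put $\sigma=d/(2k^{3/2})$ and $t=\sigma/8$. We construct orthonormal vectors $e$ and $e_{i,j}$, where $1\le i\le N$ and $0\le j\le k$. Define
$$h_{i,j}(x)=\frac{\langle e_{i,0},x\rangle}{\sqrt k}-\langle e_{i,j},x\rangle-j\sigma\quad(1\le j\le k),\qquad h=\max\{0,\max_{i,j}h_{i,j}\},$$
$$\tilde h(x)=\min_y\Big\{h(y)+\frac{\|x-y\|^2}{2t}\Big\},\qquad f=\frac{Mt^\nu}4\,\tilde h.$$

The function $h$ is $2$-Lipschitz. Thus the minimum defining $\tilde h(x)$ is attained in $\mathbb B(x,2t)$, and $\max\{0,h-2t\}\le\tilde h\le h$. Moreover,
$$\|\nabla\tilde h(x)-\nabla\tilde h(y)\|\le\min\{4,\|x-y\|/t\}\le4t^{-\nu}\|x-y\|^\nu,$$
so $f$ satisfies (3.1). For any $c\in[0,d]$, the point
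$$x^*=ce+2d\sum_{i=1}^N\Big(e_{i,0}+\frac1{\sqrt k}\sum_{j=1}^ke_{i,j}\Big)$$
satisfies $f(x^*)=0=\min f$ and $\|x^*\|^2\le9Nd^2\le R^2$.

If $\langle e_{i,0},x\rangle\ge d$ and $\langle e_{i,k},x\rangle=0$, then $\tilde h(x)\ge d/(2\sqrt k)-2t>d/(4\sqrt k)$. In this case
$$f(x)>\frac{Md^{1+\nu}}{256\,k^{(1+3\nu)/2}}\ge\varepsilon.\tag{3.7}$$

Choose $e$ and $e_{1,0}$ in advance, and set $J=[0,d]$. Every later vector is chosen orthogonal to all earlier vectors and to all queries made so far, including the current one.

*Answers to $f$-calls.* At the $f$-call numbered $(i-1)k+j$, where $1\le j\le k$, choose $e_{i,j}$. Answer as if $h$ were the maximum of $0$ and the pieces defined so far. If $j=k$ and $i<N$, also choose $e_{i+1,0}$.

At the query point $x$, every later piece is at least $\sigma$ below either $h_{i,j}$ or $0$. The difference of two such functions is $4$-Lipschitz, and $8t=\sigma$. Hence later pieces do not change the maximum on $\mathbb B(x,2t)$. They therefore change neither $\tilde h(x)$ nor $\nabla\tilde h(x)$, and the answer is correct for the final $f$.

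*Answers to $T$-calls.* A repeated query receives its previous answer. For a new query $x$, let $i$ be the index for which $e_{i,0}$ has been chosen but $e_{i,k}$ has not.

- If $\langle e_{i,0},x\rangle<d$, put $D_x=\{p:\langle e_{i,0},p\rangle\ge2d\}$.
- Otherwise, shrink $J$ to a nondegenerate closed subinterval not containing $\langle e,x\rangle$, and put $D_x=\{p:\langle e,p\rangle\in J\}$.

Answer with
$$Tx=x+\frac2{1-\mu}(P_{D_x}x-x).$$
In the first case $\|x-Tx\|>\delta$. In the second case (3.7) holds for the final $f$. So no such query satisfies (3.6).

*Completion of the problem.* Run the method until it stops or requests its $Nk$th $f$-call. One of these events must occur, because the completion below applies to any finite history and the number of calls is uniformly bounded. If the method stops, treat its output as one more $T$-query. Choose the remaining vectors, and choose $c$ in the final interval $J$. Then $x^*\in D_x$ and $x\notin D_x$ for every $T$-query $x$.

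Around the finitely many $T$-queries, take disjoint closed balls $\mathbb B_x$ of positive radius with $\operatorname{dist}(\mathbb B_x,D_x)>0$. Take continuous functions $\varphi_x:\mathcal H\to[0,1]$ that equal $1$ at $x$ and vanish outside $\mathbb B_x$. Define
$$Wy=x^*+\sum_x\varphi_x(y)(P_{D_x}y-x^*),\qquad T=I+\frac{2(W-I)}{1-\mu}.$$
This $T$ is continuous and agrees with all the answers.

For $y\in\mathbb B_x$ we have $Wy\in D_x$, so $\|y-Wy\|\ge\operatorname{dist}(\mathbb B_x,D_x)$. Outside these balls, $\|y-Wy\|=\|y-x^*\|$. Hence $Fix(T)=\{x^*\}$, and $I-T$ is demiclosed at zero.

Both $x^*$ and $P_{D_x}y$ lie in the ball with diameter $[y,x^*]$, so $Wy$ does too. This means that $\|y-Wy\|^2\le\langle y-Wy,y-x^*\rangle$, which gives (2.4).

The problem thus belongs to $\mathcal P$, with $\Psi=\{x^*\}$. An output made before the $Nk$th $f$-call would violate (3.6), so the method makes that call. ∎

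**Corollary 3.5** *For all sufficiently small $\varepsilon,\delta>0$, the least worst-case total number of calls of an $(\varepsilon,\delta)$-method on $\mathcal P$ has the order*
$$\delta^{-2}+\delta^{-4\nu/(1+3\nu)}\varepsilon^{-2/(1+3\nu)},\tag{3.8}$$
*with constants depending only on $\nu,\mu,M,R,B$. One stage of Algorithm 1, with $\eta=1-\mu$ and parameters $\varepsilon,\delta,R,B$, attains this order.*

*Proof* Put $A=(\delta^{1+\nu}/\varepsilon)^\kappa$, so that (3.8) equals $\delta^{-2}(1+A)$. Theorem 3.4(i) gives a lower bound of order $\delta^{-2}$. Theorem 3.4(ii) gives one of order $\delta^{-2}A$ as soon as $A$ exceeds a constant.

Theorem 3.2 gives the upper bound $O(\delta^{-2}(m+A))$. If $\varepsilon\ge\delta^4$, then $m=O(1)$, because $K$ has the order $\delta^{-2}$. If $\varepsilon<\delta^4$, then $A\ge\varepsilon^{-1/4}$, while $m=O(\log(1/\varepsilon))$. In both cases $m=O(1+A)$. ∎

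*Remark 3.6* If $R_n$ and $B_n$ are constant and the tolerances decrease geometrically, the first $n$ stages together also obey the bound (3.8) for $(\varepsilon_n,\delta_n)$.

Separately, smooth minimization needs $O(\varepsilon^{-1/2})$ gradients [2], and a nonexpansive fixed point problem needs $O(\delta^{-1})$ evaluations [23]. Theorem 3.4 shows that neither bound extends to the joint requirement (3.6). The number of $T$-calls rises to order $\delta^{-2}$ even for affine nonexpansive $T$. For demicontractive $T$ and $\varepsilon$ at most a small multiple of $\delta^2$, the number of gradients gains a factor $\delta^{-1}$.

## 4 Signal recovery problem

Suppose that a sparse signal in $\mathbb R^N$ is observed through a matrix $A$, with noisy data $b$. Suppose also that the signal is known to satisfy $c(x)\le0$, where $c:\mathbb R^N\to\mathbb R$ is convex and $c(\bar x)<0$ at a known point $\bar x$. A bound on total variation is one example. For $1\le q\le2$, consider
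$$\min\Big\{\frac1q\|Ax-b\|_q^q+\|x\|_1:\ c(x)\le0\Big\}.\tag{4.1}$$
Let $f$ be the first term and $g$ the second. With $c'(x)\in\partial c(x)$, let $T$ be the subgradient projector
$$Tx=\begin{cases}x-\dfrac{c(x)}{\|c'(x)\|^2}\,c'(x)&\text{if }c(x)>0,\\[4pt]x&\text{otherwise.}\end{cases}$$
If the constraint raises the optimal value, then $\Psi=\emptyset$ and [8, Theorem 3.2] does not apply.

**Corollary 4.1** *Take $s_0=0$, $\eta=1$, and $R_n=B_n=1+F(\bar x)$. Let $\varepsilon_n\to0$ and $\delta_n=o(\varepsilon_n)$. Then Algorithm 1 converges to the solution of (4.1) of least Euclidean norm. The estimates in Theorem 3.2(i) and (iii) hold for every $n$, with $\nu=q-1$.*

*Proof* We have $Fix(T)=\{c\le0\}$. If $c(x)>0$, then $Tx$ is the projection of $x$ onto a half-space containing this set. Hence $T$ is $0$-demicontractive.

For such $x$, convexity shows that $x+\frac{c(x)}{c(x)-c(\bar x)}(\bar x-x)$ is feasible. Since $c(x)=\|c'(x)\|\,\|x-Tx\|$, we obtain
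$$\operatorname{dist}(x,Fix(T))\le\frac{\|x-\bar x\|\,\|c'(x)\|}{|c(\bar x)|}\,\|x-Tx\|.$$
The coefficient is bounded on bounded sets. This gives demiclosedness and, by Remark 3.3, condition (C3).

Coercivity gives Condition 4. The inequalities $\|s^*\|_2\le\|s^*\|_1\le F^*\le F(\bar x)$ give (C2) with $n_0=1$. Finally, $f$ satisfies (3.1) with $\nu=q-1$. Theorem 3.2 now applies. ∎
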